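# Unconstrained Online Linear Optimization with Many Hints: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskara, Cutkosky, Kumar, and Purohit studied online linear optimization with $K$ hints per round, some convex combination of which is $\alpha$-correlated with the cost in all but $B$ rounds. We determine the minimax regret of their unconstrained problem up to an absolute constant. It equals the regret without hints, with the horizon $T$ capped at an explicit value $T^*$. In particular, the regret stops growing with $T$. For $K\le\alpha^{-2}$, the price of having many hints scales as $K^{1/4}/\sqrt\alpha$ rather than $\sqrt{\log K}/\alpha$. To match our lower bound, we prove a first-order guarantee against mixtures of $K$ experts whose additive term is $O(\sqrt K)$ at every horizon, which is optimal.

## 1 Introduction

In online linear optimization (OLO), a learner repeatedly plays a point $x_t$, sees a cost vector $c_t$, and pays $\langle c_t,x_t\rangle$. Its regret against a comparator $u$ is $\sum_{t\le T}\langle c_t,x_t-u\rangle$. In the *unconstrained* setting, $x_t$ and $u$ range over $\mathbb R^d$. One then requires regret at most $\epsilon$ against the origin, and the best possible regret against $u$ is about $\|u\|\sqrt{T\log(\|u\|T/\epsilon)}$ [6, 8].

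Hints can reduce the regret greatly. Following Hazan and Megiddo [4], Dekel et al. [3] showed that a hint correlated with every cost makes logarithmic regret possible on the unit ball. Bhaskara et al. [2] allowed the hint to fail in some rounds. That paper and Cutkosky [5] also gave unconstrained guarantees.

Bhaskara, Cutkosky, Kumar, and Purohit [1] then considered $K$ hints per round. They assume only that an unknown convex combination of the hints is $\alpha$-correlated with the cost in all but $B$ rounds. Their unconstrained algorithm [1, Section 6] has constant regret at the origin. Suppressing logarithms of $\|u\|$, their analysis bounds its regret by

$$O\left(\|u\|\,(\log T)\sqrt{\frac B\alpha}+\|u\|\,\frac{\sqrt{(\log T)\log(KT)}}{\alpha}\right).\tag{1}$$

We know of no later improvement. The lower bounds in [1] are for the unit ball, and that paper leaves open the tight dependence on $\alpha$. We determine how far (1) can be improved.

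**Our results.** Let $\Lambda=\max\{e,\|u\|/\epsilon\}$ and define the *effective horizon*

$$T^*=\frac{B+\log(\Lambda/\alpha)}{\alpha}+\frac{\log(1+\alpha\sqrt K)}{\alpha^2}.\tag{2}$$

For $d\ge3$ and $\|u\|$ at least a constant multiple of $\epsilon$, the minimax regret is

$$\Theta\left(\|u\|\min\left\{n,\sqrt{n\log(\Lambda n)}\right\}\right),\qquad n=\min\{T,T^*\}.$$

The lower bound is Theorem 5. The upper bound (Theorem 3) is attained by one deterministic algorithm that knows none of $\alpha$, $B$, $T$, or $\|u\|$. The formula has three consequences.

- In the worst case, hints gain only a constant factor before time $T^*$, and the regret stops growing after it. On the ball, a $\log T$ term is unavoidable [3].
- For fixed $K$, the dependence on $\alpha$ is $\alpha^{-1/2}$ up to logarithms. This improves (1) quadratically, and it is below the $\Omega(1/\alpha)$ bound for the ball [1, Section 3.3].
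- The role of $K$ changes at $K=\alpha^{-2}$. Below this threshold, its contribution to $\sqrt{T^*}$ is $\Theta(K^{1/4}/\sqrt\alpha)$.

The main difficulty is to match the last term of (2). We do so with a result on experts with signed payoffs $r_t\in[-1,1]^K$ (Theorem 2). For every mixture $w$, a learner can earn

$$\sum_t\left(\langle w,r_t\rangle-\tfrac12|\langle w,r_t\rangle|\right)-O(\sqrt K).$$

Against a single expert, the additive term $O(\log K)$ is classical [9]. Averaging that bound puts the absolute value inside the mixture, which loses the cancellation that makes a combination of hints useful.

The closest results we know are recent horizon-free bounds under Euclidean assumptions. Online inverse linear optimization on the unit ball has regret $\Theta(\sqrt d)$ [11], which becomes $O(K)$ when rescaled to our payoffs. Sakaue [10] gives small-loss bounds for $\ell_2$-bounded gradients in terms of a width of the domain. Our proofs use neither result.

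Several ingredients come from earlier work:

- We reduce OLO to betting as in [7] and add learners as in [5, 1]. The lower bound uses the rare-event argument of [6].
- Our potential is a value function in the style of [12]. We bound it with offset processes [13] and Maurey's sampling argument [14].
- Perturbations were used for first-order bounds in [15], and bounded noise was used to avoid a $\sqrt{\log K}$ factor in [16]. Trace potentials for elliptical sums are also an existing device (see, e.g., [17]).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\Delta_K$ for the probability simplex. Logarithms are natural unless marked. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\gtrsim b$ means $a\ge b/C$.

In round $t$ the learner sees hints $h_t^{(1)},\dots,h_t^{(K)}$, plays $x_t\in\mathbb R^d$, and then sees $c_t$. Hints and costs have norm at most $1$. Let $\mathcal R(u)=\sum_{t\le T}\langle c_t,x_t-u\rangle$.

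For $w\in\Delta_K$, put $h_t(w)=\sum_i w^{(i)}h_t^{(i)}$. Given $\alpha\in(0,1]$, round $t$ is *bad* for $w$ if $\langle c_t,h_t(w)\rangle<\alpha\|c_t\|^2$, and *good* otherwise. An input is *$(\alpha,B)$-helpful* if some $w\in\Delta_K$ has at most $B$ bad rounds.

**Definition 1.** An algorithm is *$\epsilon$-safe* if $\mathcal R(0)\le\epsilon$ on every input.

This is the usual normalization for unconstrained learning, and the algorithm of [1] satisfies it with a constant $\epsilon$. For randomized algorithms we take expectations on a fixed input. Replacing each play by its mean preserves these expectations, so lower bounds need only be proved for deterministic algorithms.

We abbreviate

$$\Gamma=\frac{\log(1+\alpha\sqrt K)}{\alpha},\qquad \mathcal F(n)=\min\left\{n,\sqrt{n\log(\Lambda n)}\right\}.$$

Thus $\alpha T^*=B+\Gamma+\log(\Lambda/\alpha)$. We always have $\Gamma\le\sqrt K$, and $\Gamma\ge\sqrt K\log2$ when $\alpha\sqrt K\le1$.

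Finally, let $V=\sum_t\|c_t\|^2$ and $c_{1:T}=\sum_tc_t$. Online gradient descent on the unit ball with adaptive step sizes [8] produces points $p_t$ with

$$\sum_t\langle c_t,p_t\rangle+\|c_{1:T}\|\le3\sqrt V.\tag{3}$$

## 3 The unconstrained setting

### 3.1 Betting on the hints

Consider an auxiliary game in which a learner picks $w_t\in\Delta_K$, sees $r_t\in[-1,1]^K$, and earns $m_t=\langle w_t,r_t\rangle$. Define

$$G_t(w)=\sum_{s\le t}\left(\langle w,r_s\rangle-\tfrac12|\langle w,r_s\rangle|\right).$$

**Theorem 2.** *For each $\gamma\in[0,1]$ there is a deterministic algorithm $\mathrm{Mix}_\gamma$ such that, for all payoff sequences, all $T$, and all $w\in\Delta_K$,*

$$\sum_{t\le T}\left(m_t-\frac{m_t^2}{24}\right)\ge G_T(w)-\gamma\sum_{t\le T}\|r_t\|_\infty^2-CA_\gamma.$$

*Here $A_\gamma=\gamma^{-1}\log(2+\gamma^2K)$ for $\gamma>0$, and $A_0=\sqrt K$.*

We prove this in Section 4, and first show how it yields the OLO algorithm.

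An *account* has an initial wealth $W_0>0$, a fraction $\beta\le1/2$, and directions $p_t$ in the unit ball. It plays $\beta W_{t-1}p_t$ and updates its wealth to $W_t=W_{t-1}(1-\beta\langle c_t,p_t\rangle)$. The wealth stays positive, and the total cost is $W_0-W_T$.

> **Algorithm 1.** Play the sum of the plays of the following accounts.
>
> 1. For each $\beta\in\{\frac12,\frac14,\dots\}$, a *plain account* with initial wealth $\epsilon\beta/2$, fraction $\beta$, and the directions in (3).
> 2. For each $\gamma\in\{0\}\cup\{\frac14,\frac18,\dots\}$, a *hint account* with fraction $1/24$ and directions $-h_t(w_t)$. Here $w_t$ comes from $\mathrm{Mix}_\gamma$ run on the payoffs $r_t^{(i)}=\langle c_t,h_t^{(i)}\rangle$. The initial wealth is $\epsilon/4$ if $\gamma=0$ and $\epsilon\gamma/2$ otherwise.

The initial wealths sum to $\epsilon$. The sum of the plays converges because $W_t\le(3/2)^tW_0$.

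**Theorem 3.** *Algorithm 1 is $\epsilon$-safe. For all $d$, $T$, $\alpha$, $B$, and $u$, on every $(\alpha,B)$-helpful input it satisfies*

$$\mathcal R(u)\le\epsilon+C\|u\|\,\mathcal F(\min\{T,T^*\}).$$

*Proof.* The total cost is $\epsilon$ minus the total final wealth, which proves safety. Assume $U=\|u\|>0$. We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

Let $w$ have at most $B$ bad rounds. A good round contributes at least $\alpha\|c_t\|^2/2$ to $G_T(w)$, and a bad round contributes at least $-3/2$. Hence $G_T(w)\ge\alpha V/2-2B$.

Choose $\gamma=0$ if $\alpha\sqrt K\le1$. Otherwise choose the grid value $\gamma\in(\alpha/8,\alpha/4]$. In both cases $A_\gamma\le16\Gamma$. Since $\|r_t\|_\infty\le\|c_t\|$, Theorem 2 shows that this hint account ends with wealth $W'$ satisfying

$$\log W'\ge\log\frac{\epsilon\alpha}{16}+\frac{\alpha V}{96}-C(B+\Gamma).\tag{4}$$

By (3), the plain account with fraction $\beta$ ends with wealth $W$ satisfying

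$$\log W\ge\log\frac{\epsilon\beta}2+\beta\left(\|c_{1:T}\|-3\sqrt V\right)-\beta^2V.\tag{5}$$

Dropping all other accounts gives $\mathcal R(u)\le\epsilon+U\|c_{1:T}\|-W-W'$.

For any $\mu>0$ we have $-W\le\mu\log(\mu/W)$. Take $\mu=U/\beta$, and use (5) together with $3\sqrt V\le\beta V+3/\beta$. This gives

$$U\|c_{1:T}\|-W\le2U\beta V+\frac U\beta\left(3+\log\frac{2\Lambda}{\beta^2}\right).$$

The same inequality for $W'$, with $\mu=192U\beta/\alpha$ and (4), gives

$$2U\beta V-W'\le\frac{192U\beta}\alpha\left(\log\frac{1536\Lambda}{\alpha^2}+C(B+\Gamma)\right)\le CU\beta T^*.$$

The left side is also at most $2U\beta T$. So with $n=\min\{T,T^*\}$,

$$\mathcal R(u)\le\epsilon+CU\left(\beta n+\frac{\log(\Lambda/\beta)}\beta\right).$$

Let $L=\log(\Lambda n)$. If $L\le2n$, choose $\beta$ within a constant factor of $\sqrt{L/n}$, and the claim follows. If $L>2n$, then $T^*\ge\log\Lambda>n$, so $n=T$. Safety then gives $\mathcal R(u)\le\epsilon+Un$. ∎

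### 3.2 Lower bounds

We construct costs with conditional mean zero, so that no algorithm gains in expectation, although the input is helpful with substantial probability. The costs drift slowly along the hints, and rare jumps cancel the drift. Each term of $T^*$ corresponds to one way of dealing with the jumps:

- they count as bad rounds;
- they happen not to occur;
- a mixture chosen in hindsight makes them good rounds.

The third way needs the following lemma. It is a form of the known shattering bound for the $\ell_1$ ball [18], based on Kashin's representation [19]. Appendix A contains a proof.

**Lemma 4.** *Let $s,q\ge1$ be integers and $K\ge64s2^q$. There are $z_1,\dots,z_{qs}\in[-1,1]^K$ such that for all signs $\sigma_1,\dots,\sigma_{qs}$, some $w\in\Delta_K$ satisfies $\langle w,z_k\rangle=\sigma_k/(4\sqrt s)$ for every $k$.*

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $d\ge3$, $K,T\ge1$, $\alpha\in(0,1]$, $B\ge0$, and $\|u\|\ge C_0\epsilon$. For every $\epsilon$-safe algorithm, there is an $(\alpha,B)$-helpful input on which*

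$$\mathcal R(u)\gtrsim\|u\|\,\mathcal F(\min\{T,T^*\}).$$

*Proof.* Choose coordinates so that $u=-Ue_1$ with $U>0$. We use only the first three coordinates.

*Length of the instance.* Put $N_1=4B/\alpha$ and $N_2=\log(\Lambda/\alpha)/\alpha$. If $K<128$, put $N_3=0$ and note that $\Gamma/\alpha\le12N_2$. Otherwise put

$$s=\left\lfloor\min\{\alpha^{-2},K/128\}\right\rfloor,\qquad q=\left\lfloor\log_2\frac K{64s}\right\rfloor\ge1,\qquad N_3=\frac{q\sqrt s}{2\alpha}.$$

If $\alpha^2K\le128$, then $\sqrt s\gtrsim\sqrt K\ge\Gamma$. If $\alpha^2K>128$, then $\sqrt s\gtrsim1/\alpha$ and $q\gtrsim\log(1+\alpha\sqrt K)$. Either way, $N_3\gtrsim\Gamma/\alpha$. Therefore

$$N:=\left\lfloor\min\{T,\max(N_1,N_2,N_3)\}\right\rfloor\gtrsim\min\{T,T^*\},$$

and $N\ge1$. Let $L=\log(\Lambda N)$.

*The instance.* Let $a=\alpha/8$, and let $b\in[a,1]$ be chosen below. Independently for each $t\le N$, set $c_t=\frac1{48}(\zeta_t,\mu_t,\nu_t)$, where $\zeta_t$ is a uniform sign. Independently of $\zeta_t$:

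- with probability $a/(a+b)$ the round is a *jump*, in which $\mu_t=-b$ and $\nu_t$ is a uniform sign;
- otherwise $\mu_t=a$ and $\nu_t=0$.

Costs after round $N$ are zero, so those rounds are good. The hints are $h_t^{(i)}=\frac12(0,1,v_t^{(i)})$, where $v_t\in[-1,1]^K$ depends only on earlier jumps. Every cost has conditional mean zero. Since $\|c_t\|^2\le3/48^2$, round $t$ is good for $w$ whenever

$$\mu_t+\nu_t\langle w,v_t\rangle\ge a.\tag{6}$$

In particular, only jumps can be bad.

We now find an event of probability at least $\frac12e^{-L/8}$, independent of the $\zeta_t$, on which the input is helpful.

- *$N_1$ is largest.* Take $b=1$ and $v_t=0$. The expected number of jumps is at most $aN\le B/2$. So with probability at least $1/2$ there are at most $B$ jumps.
- *$N_2$ is largest.* Take $b=1$ and $v_t=0$. There is no jump with probability $(1+a)^{-N}\ge e^{-\alpha N/8}$. Moreover $\alpha N\le L$. This is clear if $N\le1/\alpha$, and otherwise $\alpha N\le\log(\Lambda/\alpha)\le L$.
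- *$N_3$ is largest.* Take $b=1/(8\sqrt s)\ge a$. If $k-1$ jumps precede round $t$, let $v_t$ be the vector $z_k$ of Lemma 4, or $0$ if $k>qs$. The expected number of jumps is at most $Na/b\le qs/2$. So with probability at least $1/2$ there are at most $qs$ jumps. Apply Lemma 4 with $\sigma_k$ equal to the sign $\nu_t$ of the $k$th jump. For the resulting $w$, the left side of (6) equals $-b+2b\ge a$ at every jump.

*The regret.* Let $J=\min\{N,\lceil L/32\rceil\}$. Split the $N$ rounds into $J$ blocks, each of length at least $N/(2J)$. By the Paley–Zygmund inequality and symmetry, a sum of $\ell$ uniform signs is at least $\sqrt\ell/2$ with probability at least $3/32\ge e^{-4}$. Applying this to every block gives

$$\Pr\left[\sum_t\zeta_t\ge\tfrac13\sqrt{NJ}\right]\ge e^{-4J}\ge e^{-4-L/8}.$$

The intersection $\mathcal E$ of the two events has probability $\gtrsim e^{-L/4}=(\Lambda N)^{-1/4}$.

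The variable $W=\epsilon-\sum_t\langle c_t,x_t\rangle$ is nonnegative by safety, and its mean is $\epsilon$. Hence some outcome in $\mathcal E$ has

$$W\le C\epsilon(\Lambda N)^{1/4}\le CU\Lambda^{-3/4}\sqrt N.$$

On that outcome,

$$\mathcal R(u)=\epsilon-W+\frac U{48}\sum_t\zeta_t\ge\frac{U\sqrt{NJ}}{144}-CU\Lambda^{-3/4}\sqrt N.$$

For $C_0$ large enough, this is $\gtrsim U\sqrt{NJ}\gtrsim U\mathcal F(N)\gtrsim U\mathcal F(\min\{T,T^*\})$. ∎

## 4 Competing with mixtures

This section proves Theorem 2. We first allow an error of $\gamma$ per round. We then use a perturbation to pay this error for only $O(K)$ rounds in total. The proofs of two technical lemmas are in Appendix B.

### 4.1 Allowing an error in every round

Fix $\gamma\in(0,1]$ and let $\rho(y)=\sqrt{y^2+\gamma^2}-\gamma$. This function is convex, with $|\rho'|\le1$ and $\rho''\le1/\gamma$. It also satisfies

$$|y|-\gamma\le\rho(y)\le|y|,\qquad\rho(y)\ge\tfrac13\min\{|y|,y^2/\gamma\}.\tag{7}$$

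A *process* is a finite, possibly empty, sequence of random vectors $r_t\in[-1,1]^K$, each taking finitely many values. Write $\mathbb E_{t-1}$ for expectation given $r_1,\dots,r_{t-1}$. For a fixed $w$, put $y_t=\langle w,r_t\rangle$ and

$$P(w)=\sum_t\left(y_t-\mathbb E_{t-1}y_t-\tfrac38\rho(y_t)+\tfrac18\mathbb E_{t-1}\rho(y_t)-\gamma\|r_t\|_\infty^2\right).$$

For a continuous function $G$ on $\Delta_K$, define

$$\Psi(G)=\sup_{\text{processes}}\mathbb E\max_{w\in\Delta_K}\left[G(w)+P(w)\right].$$

**Lemma 6.** $\Psi(0)\le C\gamma^{-1}\log(2+\gamma^2K)$.

By its definition, $\Psi$ is convex and monotone, and it commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm. Also,

$$\max G\le\Psi(G)\le\max G+\Psi(0).\tag{8}$$

Below, a vector $\xi\in\mathbb R^K$ inside $\Psi$ stands for the function $w\mapsto\langle w,\xi\rangle$.

**Lemma 7.** *Let $p$ be a subgradient of $\xi\mapsto\Psi(G+\xi)$ at $0$. Then $p\in\Delta_K$. Moreover, for $r\in[-1,1]^K$, $y(w)=\langle w,r\rangle$, and $m=\langle p,r\rangle$,*

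$$\Psi\left(G+y-\tfrac38|y|\right)\le\Psi(G)+m-\tfrac18\rho(m)+\gamma\|r\|_\infty^2.$$

*Proof.* For every $\xi$ we have $\langle p,\xi\rangle\le\Psi(G+\xi)-\Psi(G)\le\max_i\xi^{(i)}$. This implies $p\in\Delta_K$.

Let $D=-y+\frac18\rho(y)$. Consider processes whose first vector is $r$ with probability $\theta$ and $0$ otherwise. Optimizing the two continuations separately gives

$$\Psi(G)\ge\theta\left[\Psi\left(G+y-\tfrac38\rho(y)+\theta D\right)-\gamma\|r\|_\infty^2\right]+(1-\theta)\Psi(G+\theta D).$$

The convex function $D$ lies above its tangent at $p$. So monotonicity and the subgradient inequality give $\Psi(G+\theta D)\ge\Psi(G)+\theta D(p)$. Substitute this, cancel $(1-\theta)\Psi(G)$, divide by $\theta$, and let $\theta\to0$. The claim follows from $D(p)=-m+\frac18\rho(m)$ and $\rho(y)\le|y|$. ∎

*Proof of Theorem 2 for $\gamma>0$.* The algorithm $\mathrm{Mix}_\gamma$ plays a subgradient $w_t$ of $\xi\mapsto\Psi(G_{t-1}+\xi)$ at $0$. By (7), $\rho(m_t)\ge m_t^2/3$. Monotonicity and Lemma 7 then give

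$$\Psi(G_t)-\Psi(G_{t-1})\le m_t-\frac{m_t^2}{24}+\gamma\|r_t\|_\infty^2.$$

Sum over $t$, and apply (8) and Lemma 6. ∎

### 4.2 Removing the error

Let $g_1,g_2,\dots$ be independent, each with density proportional to $(1-g^2)^4$ on $(-1,1)$. The next lemma says that a shift of this noise has a small *multiplicative* effect on expectations. The exceptional probability is quartic in the size of the shift.

**Lemma 8.** *Let $g=(g_1,\dots,g_n)$ and $a\in\mathbb R^n$. There is a measurable $\chi:\mathbb R^n\to[0,1]$ with $\mathbb E[1-\chi(g)]\le C\|a\|^4$ such that every bounded measurable $M$ satisfies*

$$\mathbb E\left[\chi(g)\left(M(g+a)-M(g)\right)\right]\le\tfrac1{32}\mathbb E|M(g)|.$$

We let the noise grow along the payoffs seen so far. Later shifts in those directions are then small relative to the noise.

*Proof of Theorem 2 for $\gamma=0$.* Use the potential $\Psi$ with parameter $\gamma_0=K^{-1/2}$. Let $Q_t=[\sqrt K\,I,\ r_1,\dots,r_t]$, a matrix with $K$ rows and $K+t$ columns. Define

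$$\xi_t=\tfrac18Q_t\,(g_1,\dots,g_{K+t})^\top,\qquad\Phi_t(\xi)=\Psi(G_t+\xi),\qquad F_t=\mathbb E\,\Phi_t(\xi_t).$$

The algorithm $\mathrm{Mix}_0$ plays $w_t=\mathbb E\,\nabla\Phi_{t-1}(\xi_{t-1})$. The gradient exists almost surely, because $\Phi_{t-1}$ is convex and $\xi_{t-1}$ has a density. By Lemma 7, $w_t\in\Delta_K$.

Fix $t$. Write $r=r_t$, $y(w)=\langle w,r\rangle$, $\Phi=\Phi_{t-1}$, and

$$m(\xi)=\langle\nabla\Phi(\xi),r\rangle,\qquad D(\xi)=\Psi\left(G_{t-1}+\xi+y-\tfrac38|y|\right)-\Phi(\xi).$$

The new noise term $g_{K+t}\,y/8$ is at most $|y|/8$. Hence $F_t-F_{t-1}\le\mathbb E\,D(\xi_{t-1})$.

We bound $D$ in two ways, both valid for almost every $\xi$. First, Lemma 7 and (7) give

$$D(\xi)\le m(\xi)-\tfrac18|m(\xi)|+2\gamma_0.\tag{9}$$

Second, let $\lambda=1-\frac18\operatorname{sign}m(\xi)$. Then $y-\frac38|y|\le\lambda y$. Monotonicity and convexity give $D(\xi)\le\Phi(\xi+\lambda r)-\Phi(\xi)\le\lambda\,m(\xi+2r)$. Since $m(\xi+2r)\ge m(\xi)$, we obtain

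$$D(\xi)\le m(\xi)-\tfrac18|m(\xi)|+2\left(m(\xi+2r)-m(\xi)\right).\tag{10}$$

Let $\Sigma_t=Q_tQ_t^\top=KI+\sum_{s\le t}r_sr_s^\top$ and $\tau_t=r^\top\Sigma_{t-1}^{-1}r$. The vector $a=16\,Q_{t-1}^\top\Sigma_{t-1}^{-1}r$ satisfies $\frac18Q_{t-1}a=2r$ and $\|a\|^2=256\tau_t$.

Apply Lemma 8 with this $a$ and $M(g)=m(\frac18Q_{t-1}g)$. Give weight $\chi$ to (10) and weight $1-\chi$ to (9), and take expectations. Since $\mathbb EM=m_t$,

$$F_t-F_{t-1}\le m_t-\tfrac1{16}\mathbb E|M|+C\gamma_0\tau_t^2\le m_t-\frac{m_t^2}{24}+C\gamma_0\tau_t^2.\tag{11}$$

It remains to sum the errors. We have $\|r\|^2\le K$, so $\tau_t\le1$. The Sherman–Morrison formula and the Cauchy–Schwarz inequality give

$$\operatorname{tr}\Sigma_{t-1}^{-1}-\operatorname{tr}\Sigma_t^{-1}=\frac{\|\Sigma_{t-1}^{-1}r\|^2}{1+\tau_t}\ge\frac{\tau_t^2}{2K}.$$

As $\operatorname{tr}\Sigma_0^{-1}=1$, it follows that $\sum_t\tau_t^2\le2K$. So the errors in (11) total at most $C\sqrt K$.

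Finally, (8) and Lemma 6 give $F_0\le\sqrt K/8+\Psi(0)\le C\sqrt K$. Since $\mathbb E\xi_T=0$, (8) also gives $F_T\ge G_T(w)$. Summing (11) completes the proof. ∎

**Remark.** For $K\ge2$ one can replace $\Psi(G)$ by the explicit potential $\max_w[G(w)+\gamma^{-1}H(w)]$, where $H$ is the entropy. For concave $G$, this potential is $\gamma$-smooth in $\xi$ with respect to $\|\cdot\|_\infty$. Lemma 7 then follows from $y-\frac38|y|\le\lambda y$, with $\lambda$ as above. Taking $\gamma_0=\sqrt{(\log K)/K}$, the same proofs give the weaker values $A_\gamma=(\log K)/\gamma$ and $A_0=\sqrt{K\log K}$.

## 5 Another application

Theorem 2 also gives a small-loss bound on the simplex that needs no smoothness.

**Corollary 9.** *Let $\ell_t:\Delta_K\to[0,\infty)$ be convex losses with subgradients in $[-1,1]^K$. There is an algorithm such that, for all $T$ and $w\in\Delta_K$,*

$$\sum_{t\le T}\ell_t(w_t)\le3\sum_{t\le T}\ell_t(w)+C\sqrt K.$$

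*For $K\ge128$, every algorithm can be forced to lose $\gtrsim\sqrt K$ while some $w$ loses nothing.*

*Proof.* Let $v_t$ be a subgradient of $\ell_t$ at $w_t$, and run $\mathrm{Mix}_0$ on $r_t=\frac12(\langle v_t,w_t\rangle\mathbf 1-v_t)$. Then $m_t=0$ and $\langle w,r_t\rangle\ge\frac12(\ell_t(w_t)-\ell_t(w))$. The function $y-|y|/2$ is increasing, so

$$C\sqrt K\ge G_T(w)\ge\tfrac14\sum_t\ell_t(w_t)-\tfrac34\sum_t\ell_t(w).$$

For the lower bound, use Lemma 4 with $q=1$ and $s=\lfloor K/128\rfloor$. In round $k\le s$, choose a sign with $\sigma_k\langle w_k,z_k\rangle\le0$, and present the loss $\max\{0,\ 1/(4\sqrt s)-\sigma_k\langle\cdot,z_k\rangle\}$. The learner loses at least $\sqrt s/4$, and the mixture given by the lemma loses nothing. ∎

## 6 Conclusions

We have determined the minimax regret of unconstrained OLO with many imperfect hints: the hints replace $T$ by $\min\{T,T^*\}$. The optimal algorithm is defined through a value function, and we do not claim that it is efficient. Attaining the same bound efficiently remains open. Our lower bound uses three dimensions, so the exact rates in dimensions one and two are also left open.

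## References

[1] A. Bhaskara, A. Cutkosky, R. Kumar, M. Purohit. Online linear optimization with many hints. NeurIPS, 2020. arXiv:2010.03082.

[2] A. Bhaskara, A. Cutkosky, R. Kumar, M. Purohit. Online learning with imperfect hints. ICML, 2020.

[3] O. Dekel, A. Flajolet, N. Haghtalab, P. Jaillet. Online learning with a hint. NeurIPS, 2017.

[4] E. Hazan, N. Megiddo. Online learning with prior knowledge. COLT, 2007.

[5] A. Cutkosky. Combining online learning guarantees. COLT, 2019.

[6] M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.

[7] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[8] F. Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213.

[9] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

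[10] S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

[11] Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.

[12] D. Foster, A. Rakhlin, K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. COLT, 2018.

[13] A. Rakhlin, K. Sridharan. Online nonparametric regression. COLT, 2014.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

[15] J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari. Online learning via the differential privacy lens. NeurIPS, 2019.

[16] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.

[17] A. Carpentier, C. Vernade, Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv, 2020.

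[18] S. Mendelson, G. Schechtman. The shattering dimension of sets of linear functionals. Annals of Probability, 2004.

[19] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat., 1977.

## Appendix A: Proofs from Section 3

*Proof of Lemma 4.* Let $n=64s$, and draw $a_1,\dots,a_n$ independently and uniformly from $\{\pm1\}^s$. For a unit vector $v$, Khintchine's inequality gives $\mathbb E|\langle a_1,v\rangle|\ge1/\sqrt3$. By symmetrization and contraction,

$$\mathbb E\sup_{\|v\|=1}\left(\mathbb E|\langle a_1,v\rangle|-\frac1n\sum_i|\langle a_i,v\rangle|\right)\le\frac2n\,\mathbb E\Big\|\sum_ia_i\Big\|\le2\sqrt{\frac sn}=\frac14.$$

So we may fix the $a_i$ with $\frac1n\sum_i|\langle a_i,v\rangle|\ge\|v\|/4$ for all $v$. By separation, the set $\{\frac1n\sum_i\theta_ia_i:|\theta_i|\le1\}$ contains the ball of radius $1/4$.

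Index $n2^q$ of the $K$ coordinates by pairs $(i,b)\in\{1,\dots,n\}\times\{\pm1\}^q$. For $l\le q$ and $k\le s$, set $z_{l,k}(i,b)=b_l\,a_i(k)$, with zeros in the remaining coordinates.

Given signs $\sigma_{l,k}$, each vector $(\sigma_{l,k})_{k\le s}/(4\sqrt s)$ has norm $1/4$. Write it as $\frac1n\sum_i\theta_{l,i}a_i$ with $|\theta_{l,i}|\le1$. Let $w$ be the law of $(i,b)$ in which $i$ is uniform and, given $i$, the $b_l$ are independent signs with means $\theta_{l,i}$. Then $\langle w,z_{l,k}\rangle=\sigma_{l,k}/(4\sqrt s)$. ∎

## Appendix B: Proofs from Section 4

*Proof of Lemma 6.* With $f(y)=y-\rho(y)/4$, we can write

$$P(w)=\sum_t\left(f(y_t)-\mathbb E_{t-1}f(y_t)-\tfrac18\rho(y_t)-\tfrac18\mathbb E_{t-1}\rho(y_t)-\gamma\|r_t\|_\infty^2\right).\tag{12}$$

We split $f$ according to the size of its argument, and discretize $w$ more coarsely for the larger sizes.

*Splitting $f$.* Let $\delta_j=2^j\gamma$ for $0\le j\le J$, where $J$ is the first index with $\delta_J\ge1$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put

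$$f_0(y)=f(y)\,\omega(y/\delta_0),\qquad f_j(y)=f(y)\left(\omega(y/\delta_j)-\omega(y/\delta_{j-1})\right)\quad(j\ge1).$$

Then $f=\sum_jf_j$ on $[-1,1]$. We have $|f_j|\le3\delta_j$, $|f_j'|\le C$, and $|f_0''|\le C/\gamma$. For $j\ge1$, the function $f_j$ vanishes on $|y|\le\delta_j/2$.

*Finite classes.* Let $\eta\le1/6$ be an absolute constant to be fixed below. Until then, constants $C$ do not depend on $\eta$. Set

$$\lambda_j=\eta/\delta_j,\qquad s_j=\left\lceil\eta^{-3}\gamma^{-2}(2/5)^j\right\rceil.$$

Since $2^j\gamma<2$, the number inside the ceiling is at least $1$.

Let $\mathcal N_j$ be the set of points of $\Delta_K$ whose coordinates are multiples of $1/s_j$. Then $\log|\mathcal N_j|\le s_j\log(e(1+K/s_j))$. Writing $Y_t=f_j(\langle v,r_t\rangle)$, define

$$M_j=\max_{v\in\mathcal N_j}\sum_t\left(Y_t-\mathbb E_{t-1}Y_t-\lambda_j\mathbb E_{t-1}Y_t^2\right).$$

We have $\lambda_j|Y_t-\mathbb E_{t-1}Y_t|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. So for each $v$, the exponential of $\lambda_j$ times the sum has mean at most $1$. By Jensen's inequality,

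$$\mathbb EM_j\le\frac{\log|\mathcal N_j|}{\lambda_j}\le\frac2{\eta^4\gamma}\left(\frac45\right)^j\left(1+j+\log(1+\gamma^2K)\right).\tag{13}$$

*Discretization error.* Given $w$, let $\hat w_j\in\mathcal N_j$ be the empirical distribution of $s_j$ independent samples from $w$. Write $\hat{\mathbb E}$ for expectation over these samples.

Fix $r\in[-1,1]^K$, and put $y=\langle w,r\rangle$, $\hat y_j=\langle\hat w_j,r\rangle$, and $\sigma=\|r\|_\infty$. The difference $\hat y_j-y$ has mean zero, second moment at most $\sigma^2/s_j$, and fourth moment at most $C\sigma^4/s_j^2$. Define

$$e_j(w,r)=\left|\hat{\mathbb E}f_j(\hat y_j)-f_j(y)\right|+\lambda_j\,\hat{\mathbb E}\left[f_j(\hat y_j)^2\right].$$

For $j=0$, Taylor's theorem bounds the first term by $C\sigma^2/(\gamma s_0)$. For the second term, use $|f_0(\hat y_0)|\le C\min\{|y|,\gamma\}+C|\hat y_0-y|$ and (7). Together these give

$$e_0\le C\eta\left(\rho(y)+\gamma\sigma^2\right).$$

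For $j\ge1$, split according to whether $|\hat y_j-y|\le\eta\delta_j$. If this holds and $|y|<\delta_j/4$, then $f_j(\hat y_j)=f_j(y)=0$. If it holds and $|y|\ge\delta_j/4$, use the bounds on $f_j'$ and $f_j$. Bound the probability that it fails by the fourth moment. We obtain

$$e_j\le C\eta\,\delta_j\,\mathbf 1\{|y|\ge\delta_j/4\}+\frac{C\sigma^4}{s_j^2\eta^4\delta_j^3}.$$

The last term is at most $C\eta^2\gamma\sigma^2(25/32)^j$. Also, by (7),

$$\sum_{j\ge1}\delta_j\,\mathbf 1\{|y|\ge\delta_j/4\}\le8|y|\,\mathbf 1\{|y|\ge\gamma/2\}\le48\rho(y).$$

We can therefore fix $\eta$ so small that

$$\sum_je_j(w,r)\le\tfrac18\left(\rho(y)+\gamma\sigma^2\right).\tag{14}$$

*Conclusion.* The maximum defining $M_j$ is at least the average over $v=\hat w_j$. So for every $w$,

$$\sum_t\left(f_j(y_t)-\mathbb E_{t-1}f_j(y_t)\right)\le M_j+\sum_t\left(e_j(w,r_t)+\mathbb E_{t-1}e_j(w,r_t)\right).$$

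Sum over $j$, and use (12) and (14):

$$\max_wP(w)\le\sum_jM_j+\gamma\sum_t\left(\tfrac18\mathbb E_{t-1}\|r_t\|_\infty^2-\tfrac78\|r_t\|_\infty^2\right).$$

The last sum has nonpositive mean. Summing (13) over $j$ proves the lemma. ∎

*Proof of Lemma 8.* Assume $a\ne0$, since otherwise $\chi=1$ works. Let $\pi$ be the density of $g$, and let $\eta=1/100$. Call a point $x$ *flat* if $x\in(-1,1)^n$ and $|\langle a,\nabla\log\pi(x)\rangle|<\eta$. Set

$$\delta(x)=\inf\{|s|:x+sa\text{ is not flat}\},\qquad\chi(x)=\min\left\{1,\ \eta\max\{0,\delta(x)-2\}\right\}.$$

The flat set is open, so these functions are measurable. Also $|\chi(x-a)-\chi(x)|\le\eta$.

If either $\chi(x)$ or $\chi(x-a)$ is nonzero, then the segment between the two points is flat, and so $e^{-\eta}\le\pi(x-a)/\pi(x)\le e^\eta$. Hence, for all $x$,

$$\left|\chi(x-a)\pi(x-a)-\chi(x)\pi(x)\right|\le(\eta+e^\eta-1)\,\pi(x)\le\frac{\pi(x)}{32}.$$

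By a change of variables, the expectation in the lemma equals

$$\int M(x)\left[\chi(x-a)\pi(x-a)-\chi(x)\pi(x)\right]dx,$$

which is at most $\frac1{32}\mathbb E|M(g)|$.

It remains to bound $\mathbb E[1-\chi(g)]$. The logarithmic derivative of the one-dimensional density is $\psi(x)=\frac4{1+x}-\frac4{1-x}$. It is odd, and it satisfies $|\psi(x)|\le4/(1-|x|)$ and $|\psi'(x)|\le8/(1-|x|)^2$. Put

$$Y=\sum_ia_i\psi(g_i),\qquad Z=\sum_i\frac{a_i^2}{(1-|g_i|)^2}.$$

The summands of $Y$ are independent with mean zero, and $\mathbb E(1-|g_i|)^{-4}\le C$. Therefore $\mathbb EY^4\le C\|a\|^4$ and $\mathbb EZ^2\le C\|a\|^4$.

Suppose that $|Y|\le\eta/2$ and $Z\le10^{-6}$. For $|s|\le102$, we then have $|sa_i|\le(1-|g_i|)/2$ for every $i$. So $g+sa$ lies in the cube, and

$$\Big|\sum_ia_i\psi(g_i+sa_i)\Big|\le|Y|+32\cdot102\,Z<\eta.$$

Thus $\delta(g)\ge102$ and $\chi(g)=1$. By Markov's inequality, the supposition fails with probability at most $C\|a\|^4$. ∎
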